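# A short proof of the genericity theorems for the KKT-approach to bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Replacing the lower level of a bilevel program by its Fritz John conditions gives a program with complementarity constraints. Bouza Allende and Still described the critical points of this program for almost all linear perturbations of the data. They also showed that MPCC-LICQ holds on its whole feasible set for almost all quadratic perturbations, and generically in the strong topology. We give a short proof of both theorems for $C^3$ lower level and $C^2$ upper level functions. The key observation is that, where the multiplier of the lower level stationarity equation is nonzero, the perturbation adds to the Lagrangian a linear function of an immersion. The only result of differential topology that we use is Sard's theorem for $C^1$ maps between spaces of equal dimension.

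**Keywords** Bilevel problems · FJ-condition · Complementarity constraints · Genericity · Morse functions

**Mathematics Subject Classification** 90C30 · 90C31

## 1 Introduction

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, $I=\{1,\dots,l\}$ and $J=\{1,\dots,q\}$. This note concerns the bilevel problem

$$P_{BL}:\quad \min_z f(z)\quad\text{s.t.}\quad g_j(z)\ge0\ (j\in J),\quad y\text{ solves }Q(x),$$

whose lower level is

$$Q(x):\quad \min_y\phi(x,y)\quad\text{s.t.}\quad v_i(x,y)\ge0\ (i\in I).$$

The functions are defined on $\mathbb R^{n+m}$, with $f,g_j\in C^2$ and $\phi,v_i\in C^3$. To treat the lower level functions alike, put

$$v_0:=-\phi,\qquad I_0:=\{0\}\cup I,\qquad H(z,\lambda):=\sum_{i\in I_0}\lambda_i\nabla_yv_i(z).$$

In the KKT-approach one imposes only the Fritz John (FJ) conditions for $Q(x)$. The result is the mathematical program with complementarity constraints (MPCC)

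$$P_{\rm FJBL}:\quad\min_{z,\lambda}f(z)\quad\text{s.t.}\quad
\begin{cases}
H(z,\lambda)=0,\quad \sum_{i\in I_0}\lambda_i=1,\quad \lambda\ge0,\\
v_i(z)\ge0,\quad \lambda_iv_i(z)=0\quad(i\in I),\\
g_j(z)\ge0\quad(j\in J).
\end{cases}$$

For standard programs, generic regularity goes back to Spingarn and Rockafellar [9] and to Jongen, Jonker and Twilt [7]. Fujiwara [3] explained it through Morse functions on the manifolds defined by the active constraints. These results do not apply directly to $P_{\rm FJBL}$, because $H$ and $v_i$ cannot be perturbed independently and $f$ does not depend on $\lambda$. Scholtes and Stöhr [8] proved that MPCC-LICQ is generic for a related class of programs with stationarity constraints. The recent paper [6] treats a different question, the regularity of $Q(x)$ for every or almost every $x$.

The generic structure of $P_{\rm FJBL}$ was determined by Bouza Allende and Still [2]. Their main result, Theorem 3.2, classifies the critical points according to whether the multiplier $\alpha$ of $H=0$ vanishes. Their Theorem 3.1 gives MPCC-LICQ at all feasible points. The proofs apply the parameterized Sard lemma after checking, case by case, that large block Jacobians have full rank. The proof of Theorem 3.2 is a sketch, with a reference to the thesis [1] for the details of the version with KKT multipliers. We know of no other proof.

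Our aim is to prove both theorems in full without these rank computations. We regard the Lagrangian as a function of the primal variables and the multipliers together. Adding $c_i^Ty$ to each $v_i$ adds $\sum_i c_i^T(\lambda_i\alpha)$ to its term $\alpha^TH$. Since $\sum_i\lambda_i=1$, the products $\lambda_i\alpha$ determine both $\alpha$ and $\lambda$ as long as $\alpha\ne0$. In this region the Lagrangian is therefore a Morse function for almost all perturbations, and the constraint qualification, the second order condition and strict complementarity all follow. For $\alpha=0$, what remains is a standard program and some linear algebra.

The tool behind this, Lemma 2.2, is a variant of the classical construction of Morse functions by linear perturbation [5, Chap. 1, §7]. Testing a system of equations through its Lagrangian with zero objective, as in Theorem 3.1, is familiar as the Cayley trick [4]. From [2] we keep the distinction between $\alpha\neq0$ and $\alpha=0$, the reduction to a standard program and a vertex in the second case, and the exhaustion argument for the strong topology. No result of [1] or [2] is used.

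Section 2 contains the definitions and two general lemmas. Section 3 proves the two theorems, numbered as in [2].

## 2 Preliminaries

At a feasible point $(z,\lambda)$ of $P_{\rm FJBL}$ define

$$S=\{i\in I_0\mid\lambda_i>0\},\qquad A=\{i\in I\mid v_i(z)=0\},\qquad G=\{j\in J\mid g_j(z)=0\}.$$

The *active constraints* are $H$, $v_A$, $g_G$, $\sum_i\lambda_i-1$ and $\lambda_i$ for $i\notin S$. *MPCC-LICQ* means that their gradients with respect to $(z,\lambda)$ are linearly independent. Put

$$L=f(z)+\alpha^TH(z,\lambda)-\sum_{i\in A}\beta_iv_i(z)-\sum_{j\in G}\mu_jg_j(z),$$

with the convention that $\beta_i=0$ for $i\in I_0\setminus A$ and $\mu_j=0$ for $j\notin G$.

**Definition 2.1** A feasible point is *critical*, with multipliers $(\alpha,\beta,\mu,\gamma,\rho)$, if

$$\nabla_zL=0,\qquad \alpha^T\nabla_yv_i(z)=\rho+\gamma_i\ \ (i\in I_0),\qquad\gamma_i=0\ \ (i\in S).\tag{2.1}$$

At such a point:

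- *MPCC-SC* holds if $\mu_j\ne0$ for $j\in G$, if $\beta_i\ne0$ and $\gamma_i\ne0$ for $i\in A\setminus S$, and if $\gamma_0\ne0$ in case $0\notin S$.
- *MPCC-SOC* holds if $\nabla^2_{(z,\lambda)}L$ is nonsingular, as a bilinear form, on the common kernel of the derivatives of the active constraints.

The point is *non-degenerate* if MPCC-LICQ, MPCC-SC and MPCC-SOC hold.

System (2.1) is system (3.8) of [2]. We do not assume MPCC-LICQ in the definition of a critical point.

Now let $S\subset I_0$, $A\subset I$ and $G\subset J$ be arbitrary, with $S\ne\emptyset$. Define the affine space

$$E_S=\Big\{\lambda\in\mathbb R^{I_0}\ \Big|\ \sum_i\lambda_i=1,\ \lambda_i=0\ (i\notin S)\Big\}.$$

We write $L_{SAG}$ for $L$ as a function of

$$u=(z,\lambda,\alpha,\beta,\mu)\in\mathbb R^{n+m}\times E_S\times\mathbb R^m\times\mathbb R^A\times\mathbb R^G.$$

No sign conditions are imposed. Setting $\alpha=0$ gives a function $L_{AG}(z,\beta,\mu)$. Both functions are $C^2$. The derivative of $L_{SAG}$ vanishes at $u$ exactly when

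$$\nabla_zL=0,\quad H=0,\quad v_A=0,\quad g_G=0,\quad\alpha^T\nabla_yv_i(z)\text{ is the same for all }i\in S.\tag{2.2}$$

Thus a critical point of $P_{\rm FJBL}$, together with its multipliers, gives a critical point $u$ of $L_{SAG}$ for its own index sets.

A critical point of a function is *non-degenerate* if the Hessian there is nonsingular. Such a point is an isolated critical point, by the inverse function theorem. The following standard fact links the two notions of non-degeneracy.

**Lemma 2.1** *Let $F$ and the vector function $C$ be $C^2$ on a Euclidean affine space, and let $(\xi,\eta)$ be a critical point of $F(\xi)+\eta^TC(\xi)$. Let $B=DC(\xi)$, and let $M$ be the Hessian with respect to $\xi$. The critical point is non-degenerate if and only if $B$ is onto and $M$ is nonsingular on $\ker B$.*

*Proof* The kernel of the full Hessian is given by $B\dot\xi=0$ and $M\dot\xi+B^T\dot\eta=0$. It has a nonzero element with $\dot\xi=0$ exactly when $B$ is not onto. It has an element with $\dot\xi\neq0$ exactly when some nonzero $\dot\xi\in\ker B$ satisfies $M\dot\xi\in\operatorname{range}B^T=(\ker B)^\perp$. □

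At a feasible point of $P_{\rm FJBL}$, let $B$ be the derivative of $(H,-v_A,-g_G)$ on $\mathbb R^{n+m}\times E_S$. The other active constraints are affine, have independent gradients and define this affine space. So MPCC-LICQ says that $B$ is onto, and the subspace in MPCC-SOC is $\ker B$. At a critical point, Lemma 2.1 therefore gives

$$u\text{ is non-degenerate for }L_{SAG}\iff\text{MPCC-LICQ and MPCC-SOC hold}.\tag{2.3}$$

"Null" and "almost all" refer to Lebesgue measure. Let $\Phi$ be a $C^1$ map from an open subset of $\mathbb R^k$ to $\mathbb R^k$. The elementary case of Sard's theorem [10, Theorem 3-14] states that the image of $\{\det D\Phi=0\}$ is null. The image of a null set is also null, since $\Phi$ is locally Lipschitz.

**Lemma 2.2** *Let $U$ be open in a finite-dimensional affine space, $\Psi:U\to\mathbb R^r$ a smooth immersion, $h\in C^2(U\times\mathbb R^s)$ with $s\ge0$, and $Z\subset U\times\mathbb R^s$ a null set. For almost all $(p,c)\in\mathbb R^r\times\mathbb R^s$, every critical point $u$ of $h(\cdot,c)+p^T\Psi$ is non-degenerate and satisfies $(u,c)\notin Z$.*

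*Proof* Let $k=\dim U$. Cover $U$ by countably many open sets, on each of which some $k$ components of $\Psi$ are coordinates. It suffices to treat one such set. Move the other $r-k$ terms of $p^T\Psi$ into $h$, add their coefficients to $c$, and replace $Z$ by $Z\times\mathbb R^{r-k}$. A change of coordinates preserves critical points, their non-degeneracy and null sets, so we may assume $\Psi(u)=u$. Then $u$ is critical exactly when

$$(p,c)=\Phi(u,c):=(-\nabla_uh(u,c),\,c).$$

The map $\Phi$ is $C^1$, and $\det D\Phi=\pm\det\nabla_u^2h$. Hence the exceptional parameters lie in the null set $\Phi(\{\det D\Phi=0\}\cup Z)$. □

Finally, a basic neighborhood of a function in the strong topology $C^k_S$ consists of the functions whose derivatives of order at most $k$ differ from its own by less than $\varepsilon(z)$ at each $z$, where $\varepsilon$ is continuous and positive. A property is *generic* if it holds on a countable intersection of open dense sets.

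## 3 Genericity analysis via the Lagrangian

Fix $\hat\phi,\hat v_i\in C^3$ and $\hat f,\hat g_j\in C^2$, and put $\hat v_0=-\hat\phi$. The linear perturbations of [2] are

$$f=\hat f+b^Tz,\qquad v_i=\hat v_i+c_i^Ty+d_i\ \ (i\in I_0),\qquad g_j=\hat g_j+e_j\ \ (j\in J),\tag{3.1}$$

where $d_0=0$. They add to $L_{SAG}$ the term

$$b^Tz+\sum_{i\in I_0}c_i^T(\lambda_i\alpha-\beta_iy)-d^T\beta-e^T\mu=(b,c,d,e)^T\Psi(u),$$

where

$$\Psi(u)=\big(z,\ (\lambda_i\alpha-\beta_iy)_{i\in I_0},\ -\beta,\ -\mu\big).$$

**Lemma 3.1** *The map $\Psi$ is an immersion on $\{\alpha\ne0\}$.*

*Proof* From $\Psi(u)$ we read off $z,\beta,\mu$, and hence the vectors $a_i=\lambda_i\alpha$. Then $\alpha=\sum_ia_i$ and $\lambda_i=a_i^T\alpha/\|\alpha\|^2$. So $\Psi$ has a smooth left inverse. □

The statement about all feasible points uses a larger family. Let $\mathcal Q$ be the space of polynomials in $(x,y)$ of degree at most two that contain no monomial $x_ix_j$. The quadratic perturbations of [2] are

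$$v_i=\hat v_i+\pi_i\ \ (\pi_i\in\mathcal Q,\ i\in I_0),\qquad g_j=\hat g_j+\sigma_j\ \ (\sigma_j\text{ affine},\ j\in J).\tag{3.2}$$

In [2] one also requires $\pi_0(x,0)\equiv0$. This makes no difference, since $v_0$ enters $P_{\rm FJBL}$ only through $\nabla_yv_0$.

**Theorem 3.1** *For almost all perturbations (3.2), MPCC-LICQ holds at every feasible point of $P_{\rm FJBL}$. The same property is generic for $((\phi,v),g)$ in the $C^3_S\times C^2_S$-topology.*

*Proof* The objective plays no role, so let $f=0$. Then $L_{SAG}$ is linear in $\eta=(\alpha,\beta,\mu)$. Suppose that MPCC-LICQ fails at a feasible point $(z,\lambda)$. Then $B^T\eta=0$ for some $\eta\ne0$, and $(z,\lambda,t\eta)$ is critical for $L_{SAG}$ for every $t\in\mathbb R$. This yields a non-isolated, hence degenerate, critical point either of $L_{SAG}$ on $\{\alpha\ne0\}$ or of $L_{AG}$ on $\{(\beta,\mu)\ne0\}$.

Each of these finitely many functions has the form $h+p^T\Theta$, where $p$ is the coefficient vector of the perturbation and $\Theta$ is a polynomial map. By Lemma 2.2, it suffices to show that $\Theta$ is an immersion on the indicated set.

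*Case $\alpha=0$:* Up to sign, the components of $\Theta$ include $\beta_i$, $\beta_iz$, $\mu_j$ and $\mu_jz$. Near a point with $(\beta,\mu)\ne0$ they determine $(z,\beta,\mu)$ smoothly.

*Case $\alpha\ne0$:* Let $D\Theta(\bar u)\dot u=0$, where $\bar\alpha\ne0$. Choose all $\sigma_j=0$, and all $\pi_i$ equal to

$$\pi(z)=\big(\bar\alpha^T(y-\bar y)\big)\big(\dot z^T(z-\bar z)\big)\in\mathcal Q.$$

Then $p^T\Theta(u)=\alpha^T\nabla_y\pi(z)-(\sum_i\beta_i)\pi(z)$. Both $\pi$ and $\nabla\pi$ vanish at $\bar z$, so differentiating at $\bar u$ in the direction $\dot u$ gives

$$0=\|\bar\alpha\|^2\|\dot z\|^2+(\bar\alpha^T\dot y)^2.$$

Hence $\dot z=0$. All components of $\Psi$ other than $z$ are components of $\Theta$. So $D\Psi(\bar u)\dot u=0$, and Lemma 3.1 gives $\dot u=0$. This proves the first statement.

For the second, let $\mathcal P_k$ be the set of data for which MPCC-LICQ holds at all feasible points with $\|z\|\le k$. We show that $\mathcal P_k$ is open and dense for each $k\in\mathbb N$.

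Data in the closure of the complement of $\mathcal P_k$ are a uniform limit, with derivatives up to order two, of a sequence of data outside $\mathcal P_k$. Each term has a feasible point with $\|z\|\le k$ and a linear dependence among the active gradients with a unit coefficient vector. As $\lambda$ lies in a simplex, along a subsequence the index sets are constant and the points and coefficients converge. The limit point is feasible, the constraints involved remain active, and the dependence persists. So the complement of $\mathcal P_k$ is closed.

For density, multiply the polynomials in (3.2) by a fixed smooth function with compact support that equals $1$ near $\{\|z\|\le k\}$. By the first statement, the resulting data lie in $\mathcal P_k$ for almost all $p$. They tend to the unperturbed data in the strong topology as $p\to0$. □

We turn to the critical points. Let

$$R(z)=\begin{pmatrix}\nabla_y\phi(z)&\nabla_yv_1(z)&\cdots&\nabla_yv_l(z)\\1&1&\cdots&1\end{pmatrix},$$

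and let $R_S(z)$ consist of the columns indexed by $S\subset I_0$. For a feasible point $(z,\lambda)$, the set of all $\lambda'$ such that $(z,\lambda')$ is feasible is the polytope

$$\Lambda(z)=\Big\{\lambda'\ge0\ \Big|\ H(z,\lambda')=0,\ \sum_i\lambda'_i=1,\ \lambda'_i=0\ (i\in I\setminus A)\Big\}.$$

**Theorem 3.2** *For almost all $(b,c,d,e)$ in (3.1), the following holds at every critical point $(z,\lambda)$ of $P_{\rm FJBL}$ with multipliers $(\alpha,\beta,\mu,\gamma,\rho)$. MPCC-LICQ is satisfied, $\beta_i\ne0$ for $i\in A$, and $\mu_j\ne0$ for $j\in G$. Furthermore:*

- **BL-1:** *If $\alpha\ne0$, then MPCC-SC and MPCC-SOC hold, and $(z,\lambda)$ is an isolated non-degenerate critical point.*
- **BL-2:** *If $\alpha=0$, then $|S|\ge m+1$ and $\operatorname{rank}R_S(z)=m+1$. MPCC-SOC holds if and only if $|S|=m+1$. The polytope $\Lambda(z)$ has a vertex, and for every vertex $\lambda^*$, with support $S^*$, the point $(z,\lambda^*)$ is critical and*
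$$\operatorname{rank}R_{S^*}(z)=|S^*|=m+1.$$

In the notation of [2], $A=J_{0v}$, $G=J_{0g}$ and $S=(J_0\cup\{0\})\setminus J_{\lambda_0}$. So $|S|\ge m+1$ is the inequality $|J_0|\ge m+|J_{\lambda_0}|$ stated there, and the last display is [2, (3.11)].

*Proof* For each of the finitely many triples $(S,A,G)$ we apply Lemma 2.2 twice. For almost all parameters this gives the following two properties.

(i) *Every critical point of $L_{SAG}$ with $\alpha\ne0$ is non-degenerate, and its coordinates $\lambda_i$ $(i\in S)$, $\beta_i$ $(i\in A)$ and $\mu_j$ $(j\in G)$ are nonzero.*

Here we use the immersion of Lemma 3.1. The set $Z$ where one of these coordinates vanishes lies in finitely many hyperplanes.

(ii) *Every critical point of $L_{AG}$ is non-degenerate, its coordinates $\beta_i$ $(i\in A)$ and $\mu_j$ $(j\in G)$ are nonzero, and no minor of $R(z)$ vanishes there.*

Here we use $p=(b,d,e)$ and the immersion $(z,-\beta,-\mu)$, with $c$ as the additional parameter. Let $Z$ be the closed set of $(z,\beta,\mu,c)$ where one of these coordinates or minors vanishes. For fixed $z$, the parameter $c$ translates the entries in the first $m$ rows of $R(z)$ independently. Each minor is thus a nonzero polynomial in $c$, and $Z$ is null by Fubini's theorem.

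Fix parameters for which (i) and (ii) hold for all triples. Consider a critical point of $P_{\rm FJBL}$ with index sets $S,A,G$, and let $u=(z,\lambda,\alpha,\beta,\mu)$.

*Case $\alpha\ne0$:* By (i) and (2.3), MPCC-LICQ and MPCC-SOC hold, and the $\beta_i$ and $\mu_j$ are nonzero. Suppose that $\gamma_i=0$ for some $i\notin S$. By (2.1) and (2.2), $u$ is then also a critical point of $L_{S\cup\{i\},A,G}$. Since $\lambda_i=0$, this contradicts (i). So every active inequality has a nonzero multiplier, and MPCC-SC holds.

Now take a sequence of critical points converging to $(z,\lambda)$. Eventually their active constraints are among those at $(z,\lambda)$. By MPCC-LICQ their multipliers, extended by zeros, converge to those at $(z,\lambda)$. As the limit multipliers of all active inequalities are nonzero, the index sets eventually equal $S,A,G$. We obtain critical points of $L_{SAG}$ converging to the non-degenerate critical point $u$, so they eventually equal $u$. Thus $(z,\lambda)$ is isolated.

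*Case $\alpha=0$:* By (2.1), $\rho=0$, $\gamma=0$, and $(z,\beta,\mu)$ is critical for $L_{AG}$. By (ii) and Lemma 2.1, the $\beta_i$ and $\mu_j$ are nonzero, $B_0=D(v_A,g_G)(z)$ is onto, and $M_0=\nabla_z^2L_{AG}$ is nonsingular on $\ker B_0$.

No minor of $R(z)$ vanishes, so any $m$ or fewer of the vectors $\nabla_yv_i(z)$, $i\in I_0$, are independent. The equation $H(z,\lambda)=0$ is a dependence among those with $i\in S$. Hence $|S|\ge m+1$, these vectors span $\mathbb R^m$, and $\operatorname{rank}R_S(z)=m+1$.

Let $T=\{\dot\lambda\in\mathbb R^S\mid\sum_i\dot\lambda_i=0\}$ be the direction space of $E_S$. We have $\mathbb R^S=T\oplus\mathbb R\lambda$, and the linear map $H(z,\cdot)$ vanishes at $\lambda$. Therefore

$$H(z,\cdot):T\to\mathbb R^m\ \text{ is onto, with kernel of dimension }|S|-m-1.\tag{3.3}$$

On $\mathbb R^{n+m}\times T$ we have

$$B(\dot z,\dot\lambda)=\big(D_zH(z,\lambda)\dot z+H(z,\dot\lambda),\ -B_0\dot z\big).$$

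By (3.3), $B$ is onto, which is MPCC-LICQ. Also by (3.3), the projection $(\dot z,\dot\lambda)\mapsto\dot z$ maps $\ker B$ onto $\ker B_0$, with kernel of dimension $|S|-m-1$. Since $\alpha=0$, the Hessian of $L$ in $(z,\lambda)$ is the form $\dot z^TM_0\dot z$. It is thus nonsingular on $\ker B$ exactly when $|S|=m+1$.

Finally, the nonempty polytope $\Lambda(z)$ has a vertex. For any vertex $\lambda^*$, system (2.1) holds at $(z,\lambda^*)$ with the same multipliers, so everything proved in this case applies to $(z,\lambda^*)$. If $|S^*|>m+1$, then (3.3) provides $\dot\lambda\ne0$ with $\lambda^*\pm\varepsilon\dot\lambda\in\Lambda(z)$ for small $\varepsilon>0$, which is impossible at a vertex. Hence $|S^*|=m+1$. □

*Remark 3.1* The proof of Theorem 3.2 does not use Theorem 3.1. In fact, for the smaller family (3.1), MPCC-LICQ need not hold at all feasible points for almost all parameters. Whitney [11] constructed a function $\omega\in C^2(\mathbb R^3)$ whose critical values contain an interval. Take $l=0$, $m=q=1$, $\hat\phi=y^2/2$ and $\hat g_1=\omega(x)$. Whenever $-e_1$ lies in that interval, there is a feasible point with $g_1=0$ and $\nabla g_1=0$.

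As in [2], call $P_{BL}$ *KKT-regular* if MPCC-LICQ holds at all feasible points of $P_{\rm FJBL}$ and the conclusions of Theorem 3.2 hold.

**Corollary 3.1** *For almost all perturbations consisting of (3.2) and $f=\hat f+b^Tz$, the problem $P_{BL}$ is KKT-regular.*

*Proof* Apply Theorem 3.1. Then repeat the proof of Theorem 3.2, including the coefficients that do not occur in (3.1) in the additional parameter of Lemma 2.2. □
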